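\documentclass[3p,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs,array,tabularx,float}
\usepackage{hyperref}
\hypersetup{hidelinks}
\biboptions{round}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bj}{\mathbf j}
\newcommand{\OO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}

\begin{frontmatter}

\title{Interval Availability of Semi-Markov Chains with a Fixed Number of States and the Exponent of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

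\begin{abstract}
We consider the distribution of the total time that a discrete-time semi-Markov chain spends in its up states during $N$ periods. For a general kernel, convolution methods based on the fast Fourier transform (FFT) give the mean of this variable in quasi-linear time, but they need quadratic time for its distribution. We prove that, for every fixed number $s\geq2$ of states, the worst-case cost of computing the distribution to $B$ bits of absolute accuracy has exponent exactly $\omega/2$ in $N$, up to factors polynomial in $B$. Here $\omega$ is the exponent of integer matrix multiplication. For every $\tau>0$ and $B\geq\log_2N$, a deterministic algorithm reaches total variation error $2^{-B}$ in time $N^{\omega/2+\tau}B^{\OO(1)}$, with no assumption on the sojourn laws or on the embedded chain. A single tail probability is obtained in time $N^{1+\tau}B^{\OO(1)}$. Conversely, the product of two $n\times n$ zero--one matrices can be read from $36$ distributions of two-state models with $N=\OO(n^2)$, each computed with error of order $N^{-12}$. If the number of states is unbounded, a truly subquadratic algorithm that is polynomial in $s$ and $B$ would give one for the Orthogonal Vectors problem. The results are asymptotic, and the constants grow rapidly with $s$ and $1/\tau$.
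\end{abstract}

\end{frontmatter}

\section{Introduction}

In a semi-Markov model of a repairable system, the states are divided into up states and down states, and the sojourn in each state may have an arbitrary law; see \citet{LimniosOprisan2001} and, for discrete time, \citet{BarbuLimnios2008}. Let $O_N$ be the up time accumulated during $N$ periods. The ratio $O_N/N$ is the interval availability. Its mean is an average of transition probabilities and follows from one Markov renewal equation. A guarantee of the form ``the system is up at least $99\%$ of the time with probability $0.999$'' concerns its distribution, and this distribution is governed by a convolution equation in two variables.

The distribution has been studied for a long time. \citet{Takacs1957} expressed it, for an alternating renewal process, as a series of products of convolution powers. For Markov processes, \citet{deSouzaGail1986} and \citet{Sericola2000} developed uniformization algorithms. \citet{Csenki1994} treated finite semi-Markov models through a system of integral equations. Double transforms are given by \citet{Starreveld2016} for alternating renewal processes and by \citet{Dessertaine2022} for a renewal process coupled to a Markov chain. Such transforms can be inverted by the damped trapezoidal rule of \citet{Choudhury1994}.

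Fast series arithmetic has reduced the cost of the equations in one variable. \citet{KordalisTrevezas2026a} combined the FFT with Newton iteration and with Gauss--Jordan elimination. For a fixed number of states they obtain transition probabilities, availability, expected visits and expected rewards in $\OO(N\log N)$ operations. To recover the law of $O_N$, their inversion must be repeated at $N+1$ roots of unity, at a cost of $\OO(N^2\log N)$. The multivariate Newton iteration of \citet{KordalisTrevezas2026b} also works on a grid with order $N^2$ points. Two special cases are known to be cheaper. For a Markov chain, repeated squaring of a polynomial matrix is quasi-linear. For two alternating states, the power projection algorithm of \citet{KinoshitaLi2024} evaluates the series of Tak\'acs at one point in a quasi-linear number of arithmetic operations. We know of no earlier bound $\OO(N^{2-\delta})$, with $\delta>0$, for the whole distribution under general sojourn laws, even with two states.

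This paper determines the exponent of the problem. Let the number $s\geq2$ of states be fixed, and allow factors polynomial in the number $B\geq\log_2N$ of bits of absolute accuracy. Then the worst-case exponent of $N$ is exactly $\omega/2$, where $\omega$ is the exponent of integer matrix multiplication. The bound of \citet{Alman2025} gives $\omega/2<1.186$, and the recent preprint of \citet{OpenAI2026} gives $\omega/2\leq9/8$. In particular, the exponent one, which the FFT achieves for the mean, holds for the distribution if and only if $\omega=2$. It does hold for the probability of meeting one prescribed availability level. Table~\ref{tab:comparison} places these results beside the earlier methods.

\begin{table}[H]
\centering
\small
\begin{tabularx}{\textwidth}{@{}L{0.30\textwidth}L{0.36\textwidth}X@{}}
\toprule
Method & Model and quantity & Dependence on $N$\\
\midrule
\citet{KordalisTrevezas2026a} & Any kernel; mean of $O_N$ & $N\log N$\\
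The same inversion at $N+1$ points & Any kernel; law of $O_N$ & $N^2\log N$\\
\citet{KinoshitaLi2024}, applied to the series of \citet{Takacs1957} & Two states; one probability & $N\log^2N$\\
Theorem~\ref{thm:upper}(b) & Any kernel; one tail probability & $N^{1+\tau}$\\
Theorem~\ref{thm:upper}(a) & Any kernel; law of $O_N$ & $N^{\omega/2+\tau}$\\
Theorem~\ref{thm:lower} & Two states; law of $O_N$ & No exponent below $\omega/2$\\
\bottomrule
\end{tabularx}
\caption{Costs for a fixed number of states. The first three rows count exact arithmetic operations. The last three concern running time at $B$ bits of absolute accuracy, up to powers of $B$, and $\tau>0$ is arbitrary.}
\label{tab:comparison}
\end{table}

The upper bound rests on a property of the Markov renewal resolvent on the two-dimensional frequency grid. Each Gaussian pivot equals one minus the transform of a return law, so the square root of its modulus satisfies a triangle inequality. The sets on which the resolvent is nearly singular therefore behave like subgroups. We use this to represent the whole array of resolvent values by rank-one blocks whose total side length is almost linear. Summing the blocks along antidiagonals then reduces to rectangular matrix products.

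Several ingredients are borrowed. The probabilistic reading of the pivots underlies the state reduction of \citet{Grassmann1985}, and the triangle inequality is a standard property of negative definite functions \citep{BergForst1975}. Approximate groups, the covering argument of Ruzsa, and the choice of a good scale by pigeonholing come from additive combinatorics \citep{TaoVu2006}. Additive structure was used to accelerate sumset computations by \citet{ChanLewenstein2015}. Low-rank expansion away from a singularity is the principle of the fast multipole method \citep{GreengardRokhlin1987}. A lower bound with exponent $\omega/2$ is known for text-to-pattern Hamming distances, by a reduction attributed to Indyk; see \citet{GawrychowskiUznanski2018}.

Section~\ref{sec:transforms} formulates the problem and studies the pivots. Section~\ref{sec:blocks} constructs the block representation, and Section~\ref{sec:convolutions} shows how to sum it. The complexity theorems are stated in Section~\ref{sec:complexity} and discussed in Section~\ref{sec:discussion}. The longer proofs are collected in the appendices.

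\section{Occupation times and their transforms}\label{sec:transforms}

Let $E=\{1,\ldots,s\}$, let $\U\subset E$ be the set of up states, and let $(Z_t)_{t\geq0}$ be a semi-Markov chain with kernel $q$. Thus $q_{ij}(k)$ is the probability that a sojourn in $i$ lasts $k\geq1$ periods and is followed by a sojourn in $j$. The chain begins a sojourn in state $1$ at time zero. Other initial laws are obtained by relabelling and linearity. Define
\begin{equation*}
O_n:=\sum_{t=0}^{n-1}\one\{Z_t\in\U\},
\qquad
p_n(k):=\PP(O_n=k).
\end{equation*}

An \emph{instance} consists of $\U$, integers $N\geq2$ and $B\geq\log_2N$, and the matrices $q(1),\ldots,q(N)$. Their entries are nonnegative multiples of $2^{-B}$, and $\sum_j\sum_{k\leq N}q_{ij}(k)\leq1$ for every $i$. The missing mass belongs to sojourns longer than $N$, and its location does not affect $(Z_0,\ldots,Z_N)$. To \emph{solve} the instance is to list rational numbers $\widetilde p(0),\ldots,\widetilde p(N)$ with
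\begin{equation}\label{eq:problem}
\sum_{k=0}^{N}|\widetilde p(k)-p_N(k)|\leq2^{-B}.
\end{equation}
Real kernels are covered by rounding. If every entry is decreased by at most $\delta$, a coupling of the first $N$ sojourns shows that
\begin{equation}\label{eq:coupling}
\text{every probability concerning $O_N$ changes by at most }sN^2\delta.
\end{equation}

Running times refer to a deterministic random-access machine with words of logarithmic length, so the cost of long numbers is included. Let $\omega$ be the infimum of all $\gamma$ such that two $n\times n$ zero--one matrices can be multiplied over $\Z$ in time $\OO(n^\gamma)$. Then $\omega\geq2$, and $\omega$ is at most the algebraic exponent over $\mathbb C$. Indeed, the algebraic exponent is the same over $\mathbb Q$ and $\mathbb C$ \citep[Chapter~15]{Burgisser1997}, and a fixed rational bilinear scheme, applied recursively, produces numbers of $\OO(\log n)$ bits.

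Except in Proposition~\ref{prop:ov} and its proof, $s$ and a parameter $\tau\in(0,1]$ are fixed. Constants may depend on both. The notation $\tO(\cdot)$ also hides a power of $B$.

\subsection{Finite Fourier inversion}

Put the missing mass of row $i$ at $q_{ii}(N+1)$. Set $z_i=x$ for $i\in\U$ and $z_i=y$ otherwise. For $\V\subset E$, define
\begin{equation*}
Q_{ij}(x,y):=\sum_{k=1}^{N+1}q_{ij}(k)z_i^k,
\qquad
h_i(x,y):=\one\{i\in\V\}\sum_{k=0}^{N}\Bigl(1-\sum_{j\in E}\sum_{\ell\leq k}q_{ij}(\ell)\Bigr)z_i^k .
\end{equation*}
Decomposing a trajectory at its last renewal up to time $n$ gives
\begin{equation}\label{eq:gf}
\Phi_\V(x,y):=\sum_{n\geq0}\sum_{k=0}^{n}\PP(O_n=k,\,Z_n\in\V)\,x^ky^{n-k}
=\bigl[(I_s-Q)^{-1}h\bigr]_1 .
\end{equation}

Let $L$ be the smallest power of two with $L\geq N(2B+5)$, and set
\begin{equation*}
\varepsilon:=2^{-2B-4},
\qquad
\varrho:=1-\frac1N,
\qquad
\zeta:=e^{2\pi\mathrm i/L},
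\qquad
G:=\Z/L\Z .
\end{equation*}
For $\xi=(u,v)\in G^2$, we write $\Phi_\V(\xi)$, $Q(\xi)$ and $h(\xi)$ for the values at $(x,y)=(\varrho\zeta^u,\varrho\zeta^{-v})$. The coefficients of $\Phi_\V$ of each total degree are nonnegative and have sum at most one. Hence $|\Phi_\V(\xi)|\leq N$. For $k,\ell\geq0$ with $k+\ell\leq N$, the damped trapezoidal rule gives
\begin{equation}\label{eq:inversion}
\Bigl|[x^ky^\ell]\Phi_\V-\frac{\varrho^{-k-\ell}}{L^2}\sum_{u,v\in G}\zeta^{-uk+v\ell}\,\Phi_\V(u,v)\Bigr|
\leq\sum_{m\geq1}\varrho^{mL}\leq2e^{-L/N}\leq\varepsilon,
\end{equation}
because the aliased coefficients have total degree $k+\ell+mL$ with $m\geq1$. Note also that $\varrho^{-k-\ell}\leq4$. The difficulty is that the sum in \eqref{eq:inversion} has $L^2$ terms.

\subsection{Pivots of the renewal matrix}

A function on $G^2$ is \emph{separated with $r$ terms} if it is given as $\sum_{\nu=1}^{r}a_\nu(u)b_\nu(v)$, by tables of the $a_\nu$ and $b_\nu$. Each row of $I_s-Q(u,v)$ depends on only one of the two variables, so its minors are separated. The next statement records the properties of the leading principal minors that remain exactly true after rounding.

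\begin{proposition}\label{prop:pivots}
In time $\tO(L)$ one can compute separated functions $\Theta,\Delta_1,\ldots,\Delta_s$, with at most $s!$ terms each and with complex dyadic tables of $\OO(B)$ bits per entry, such that
\begin{equation}\label{eq:minor-bounds}
\Bigl|\frac{\Theta}{\Delta_s}-\Phi_\V\Bigr|\leq\frac\varepsilon2,
\qquad
2^{-s(B+1)}\leq|\Delta_i|\leq2^s
\qquad\text{on }G^2 .
\end{equation}
Moreover, with $\Delta_0=1$ and $\lambda_i:=\Delta_i/\Delta_{i-1}$, for all $\xi,\xi'\in G^2$,
\begin{equation}\label{eq:triangle}
|\lambda_i(-\xi)|=|\lambda_i(\xi)|,
\qquad
|\lambda_i(\xi+\xi')|^{1/2}\leq|\lambda_i(\xi)|^{1/2}+|\lambda_i(\xi')|^{1/2}.
\end{equation}
\end{proposition}

For the proof, see \ref{app:pivots}. All later calculations with these tables are done in exact rational arithmetic.

\section{Block representation of the resolvent}\label{sec:blocks}

Set $K:=L^\tau$. For $P\subset G$, let $mP$ denote the $m$-fold sumset $P+\cdots+P$. We call $P$ a \emph{$K$-approximate group} if $0\in P=-P$ and $2P$ is covered by at most $K$ translates of $P$. In that case $mP$ is covered by at most $K^{m-1}$ translates of $P$.

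An \emph{admissible family} is a list of pairwise disjoint boxes $X_c\times Y_c\subset G^2$, $1\leq c\leq n$, given together with points $(u_c,v_c)$ and two $K$-approximate groups $P_1,P_2$ such that
\begin{equation}\label{eq:admissible}
X_c\subset u_c+P_1,
\qquad
Y_c\subset v_c+P_2,
\qquad
n\max\{|P_1|,|P_2|\}\leq K^2L .
\end{equation}
The total side length $\sum_c(|X_c|+|Y_c|)$ is then at most $2K^2L$, although the total area may be $L^2$. The empty list is admissible.

\subsection{Covering of the frequency strata}

We classify frequencies by the sizes of the minors. Let $\J:=\{-s,\ldots,s(B+1)\}$. For $1\leq i\leq s$ and $\bj=(j_1,\ldots,j_i)\in\J^i$, define
\begin{equation*}
\Sigma_\bj:=\Bigl\{\xi\in G^2:\ \tfrac12\leq2^{j_\ell}|\Delta_\ell(\xi)|\leq2\ \text{ for }1\leq\ell<i,\quad 2^{j_i}|\Delta_i(\xi)|\leq2\Bigr\}.
\end{equation*}
There are $\tO(1)$ such strata. Each can be covered without inspecting all of $G^2$.

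\begin{proposition}\label{prop:covering}
There is an integer $\Lambda\geq1$, depending only on $s$ and $\tau$, with the following property. In time $\tO(K^2L)$ one can construct, for every $i\leq s$ and $\bj\in\J^i$, an admissible family $\F_\bj$ that covers $\Sigma_\bj$ and on whose boxes
\begin{equation}\label{eq:box-bound}
2^{j_\ell}|\Delta_\ell|\leq\Lambda,
\qquad 1\leq\ell\leq i.
\end{equation}
\end{proposition}

The boxes are built from balls for the gauge
\begin{equation}\label{eq:gauge}
\|\xi\|_\bj:=\max_{1\leq\ell\leq i}\bigl(2^{j_\ell-j_{\ell-1}}|\lambda_\ell(\xi)|\bigr)^{1/2},
\qquad j_0:=0,
\end{equation}
which is symmetric and subadditive by \eqref{eq:triangle}. Subadditivity bounds the number of boxes, while the separated form of the minors allows us to locate them.

\subsection{Separation of variables}

A \emph{block function} is a function of the form
\begin{equation*}
(u,v)\longmapsto a(u)\,b(v)\sum_{c}\one_{X_c}(u)\one_{Y_c}(v),
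\end{equation*}
where the boxes form an admissible family. The tables of $a$ and $b$ are required to consist of Gaussian rationals with a common denominator and with $\tO(1)$ bits per entry. On the boxes of Proposition~\ref{prop:covering}, a smooth partition of unity in the sizes of the minors is a polynomial of low degree. This leads to the following compressed form of the resolvent.

\begin{theorem}\label{thm:blocks}
For every instance and every $\V\subset E$, one can construct in time $\tO(K^2L)$ a list of $\tO(1)$ block functions whose sum $F$ satisfies
\begin{equation*}
\max_{\xi\in G^2}|F(\xi)-\Phi_\V(\xi)|\leq\varepsilon .
\end{equation*}
\end{theorem}

Proposition~\ref{prop:covering} and Theorem~\ref{thm:blocks} are proved in \ref{app:blocks}.

\section{Sums of localized convolutions}\label{sec:convolutions}

When $k+\ell=N$, the character in \eqref{eq:inversion} equals $\zeta^{-(u+v)k}\zeta^{vN}$. The whole law is therefore obtained from the sums along the lines $u+v=w$. For a block function, these sums have the form $\sum_ca_c*b_c$, where
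\begin{equation*}
(a*b)(w):=\sum_{u+v=w}a(u)b(v)
\end{equation*}
is convolution on $G$. One FFT for each box could cost order $L^2$ in total. The next result treats all the boxes together.

\begin{proposition}\label{prop:convolutions}
Let an admissible family be given. Let $a_c$ and $b_c$ be supported in $X_c$ and $Y_c$, respectively, with Gaussian integer values of $\tO(1)$ bits. Then $\sum_ca_c*b_c$ can be computed exactly in time
\begin{equation*}
\tO\bigl((K^{22}L)^{(\omega+\tau)/2}\bigr).
\end{equation*}
\end{proposition}

To see why matrix products appear, suppose that $P_1$ and $P_2$ are subgroups with trivial intersection. Collect the boxes for which $u_c+v_c$ lies in a given coset of $P_1+P_2$. After translations, their contribution at $p_1+p_2$ is $\sum_ca_c(p_1)b_c(p_2)$, an entry of a matrix product. By \eqref{eq:admissible}, the factors and the results of all these products have an almost linear total number of entries. \ref{app:convolutions} extends this argument to approximate groups with arbitrary intersection.

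\section{Complexity of the interval-availability distribution}\label{sec:complexity}

\subsection{Upper bounds}

The two constructions above combine to give the main algorithm.

\begin{theorem}\label{thm:upper}
Fix $s\geq1$ and $\tau>0$. There are constants $C$ and $c$, depending only on $s$ and $\tau$, and deterministic algorithms that perform the following tasks for every instance with $s$ states.
\begin{enumerate}
\item[(a)] Compute the law of $O_N$, with the error bound \eqref{eq:problem}, in time $CN^{\omega/2+\tau}B^c$.
\item[(b)] Given $k\in\{0,\ldots,N-1\}$, compute $\PP(O_N>k)$ with error at most $2^{-B}$ in time $CN^{1+\tau}B^c$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $F$ from Theorem~\ref{thm:blocks} with $\V=E$, so that $|F|\leq N+1$. Let $e(v)$ be a dyadic approximation of $\zeta^{vN}$ with error at most $\varepsilon/(4N+4)$. Then $e(v)F(u,v)$ is again a sum of $\tO(1)$ block functions. After clearing denominators, Proposition~\ref{prop:convolutions} computes
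\begin{equation*}
g(w):=\sum_{u+v=w}e(v)F(u,v),
\qquad w\in G,
\end{equation*}
exactly. One FFT with $\OO(B)$ bits then gives numbers $\widetilde p(k)$ within $\varepsilon$ of $\varrho^{-N}L^{-2}\sum_w\zeta^{-wk}g(w)$. Aliasing, the replacement of $\Phi_E$ by $F$, the rounding of $\zeta^{vN}$ and the last FFT contribute at most $\varepsilon$, $4\varepsilon$, $\varepsilon$ and $\varepsilon$ to each error. Since $7(N+1)\varepsilon\leq2^{-B}$, we obtain \eqref{eq:problem}. The time is $\tO(N^{(1+22\tau)(\omega+\tau)/2})$.

For (b), observe that $[x^ky^\ell]\Phi_\U$ is the probability that the $(k+1)$st up period occurs at time $k+\ell$. Hence
\begin{equation*}
\PP(O_N>k)=\sum_{\ell=0}^{N-1-k}[x^ky^\ell]\Phi_\U .
\end{equation*}
Take $F$ from Theorem~\ref{thm:blocks} with $\V=\U$. By \eqref{eq:inversion}, this probability is within $5N\varepsilon$ of
\begin{equation*}
\frac1{L^2}\sum_{u,v}e_1(u)e_2(v)F(u,v),
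\qquad
e_1(u):=\varrho^{-k}\zeta^{-uk},
\quad
e_2(v):=\sum_{\ell=0}^{N-1-k}\varrho^{-\ell}\zeta^{v\ell}.
\end{equation*}
Computing the tables $e_1,e_2$ with $\OO(B)$ bits takes time $\tO(L)$ and adds an error of at most $\varepsilon$. The total error is at most $6N\varepsilon\leq2^{-B}$. On each box of each block function, the double sum is the product of a sum over $X_c$ and a sum over $Y_c$. The time is therefore $\tO(N^{1+2\tau})$.

In both parts, running the construction with a sufficiently small value of $\tau$ gives the stated exponent.
\end{proof}

No irreducibility, aperiodicity, moment or regularity condition is used. With schoolbook matrix multiplication in Proposition~\ref{prop:convolutions}, part (a) still holds with exponent $3/2+\tau$.

\subsection{A matching lower bound}

An instance is \emph{alternating} if $s=2$, $\U=\{1\}$, and $q_{11}(k)=q_{22}(k)=0$ for $k\leq N$. This is the model of \citet{Takacs1957} in discrete time. It already contains matrix multiplication.

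\begin{theorem}\label{thm:lower}
For all sufficiently large $n$, the integer product of two $n\times n$ zero--one matrices can be computed from solutions of $36$ alternating instances, each with a horizon $N=\OO(n^2)$ and with $B=12\lceil\log_2N\rceil$. The additional time is $n^2(\log n)^{\OO(1)}$.
\end{theorem}

The construction is in \ref{app:lower}. The two matrices are stored in the probabilities of rare long up and down sojourns, and the ordinary sojourns perform the summation over the inner index. An algorithm with running time $N^\gamma B^{\OO(1)}$ has $\gamma\geq1$, because it lists $N+1$ numbers, and Theorem~\ref{thm:lower} then gives $\omega\leq2\gamma$. Since unreachable states may be added to an instance, the two theorems determine the exponent for every $s\geq2$.

\begin{corollary}\label{cor:exponent}
Fix $s\geq2$. The infimum of all $\gamma$ such that every instance with $s$ states can be solved in time $N^\gamma B^{\OO(1)}$ is equal to $\omega/2$.
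\end{corollary}

\subsection{Growing state spaces}

The power of $B$ in Theorem~\ref{thm:upper} depends on $s$. There is a standard obstacle to a subquadratic bound that is polynomial in $s$ and $B$. In the Orthogonal Vectors problem, one is given two lists of $n$ vectors in $\{0,1\}^d$ and asks for an orthogonal pair, with one vector from each list. An algorithm with running time $n^{2-\delta}d^{\OO(1)}$, for some $\delta>0$, would contradict the strong exponential time hypothesis \citep{Williams2005}.

\begin{proposition}\label{prop:ov}
Let $0<\delta\leq1$. Suppose that one algorithm computes $\PP(O_N>k)$ with error at most $2^{-B}$, for every $s$, every instance and every $k$, in time $\OO(N^{2-\delta}(sB)^c)$ with absolute constants. Then the orthogonal pairs can be counted in time $n^{2-\delta}(d\log n)^{\OO(1)}$.
\end{proposition}

This is also proved in \ref{app:lower}. The reduction uses $s=4d+2$ states and $B=\OO(d\log n)$ bits.

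\section{Discussion}\label{sec:discussion}

For a fixed number of states, the mean of the interval availability and each single tail probability can be computed with exponent one in the horizon. The whole distribution has exponent $\omega/2$. The quadratic cost of bivariate convolution methods can thus be avoided for every kernel, and a worst-case exponent smaller than the one obtained from the best known matrix product would itself give a faster matrix product. Positivity of the kernel is central to the upper bound, because it yields the triangle inequality \eqref{eq:triangle}.

The results have several limits. The errors are absolute, so a probability of size $2^{-m}$ is resolved only when $B$ exceeds $m$. The constants and the powers of $B$ are large. We report no implementation and do not claim a gain at horizons of practical size. The lower bound uses nearly periodic kernels that depend on $N$, and an error of order $N^{-12}$. It does not exclude faster methods for smooth sojourn laws or for coarse accuracy. In continuous time, Theorem~\ref{thm:upper} applies to the chain obtained by discretizing the kernel, and the discretization error must be estimated separately.

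The proof also uses the fact that the reward rate takes only two values, since this makes the minors separated. We do not know whether the law of an accumulated reward with three distinct rates can be computed in truly subquadratic time.

\appendix

\section{Pivot estimates}\label{app:pivots}

This appendix contains the proof of Proposition~\ref{prop:pivots}.

\begin{proof}
Let $\Delta_i^\circ$ be the exact leading principal minor of order $i$ of $I_s-Q(\xi)$. The absolute row sums of $Q(\xi)$ are at most $\varrho<1$, so these minors do not vanish. Put $\lambda_i^\circ=\Delta_i^\circ/\Delta_{i-1}^\circ$, with $\Delta_0^\circ=1$. The Schur complement formula and the Neumann series give
\begin{equation*}
\lambda_i^\circ(\xi)=1-\sum_\pi\mu_\pi\chi_\pi(\xi).
\end{equation*}
Here $\pi$ ranges over the trajectories from $i$ to $i$, with specified sojourn lengths, whose intermediate states are all smaller than $i$. If $\pi$ has up time $k$ and down time $\ell$, then $\mu_\pi$ is its probability multiplied by $\varrho^{k+\ell}$, and $\chi_\pi(u,v)=\zeta^{uk-v\ell}$. These trajectories are disjoint events and $k+\ell\geq1$. Therefore
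\begin{equation*}
\kappa:=1-\sum_\pi\mu_\pi\geq\frac1N,
\qquad
\frac1N\leq|\lambda_i^\circ|\leq2-\frac1N .
\end{equation*}
Since $\lambda_i^\circ=\kappa+\sum_\pi\mu_\pi(1-\chi_\pi)$ and each $\chi_\pi$ is a character,
\begin{align*}
\lambda_i^\circ(\xi)+\lambda_i^\circ(\xi')-\lambda_i^\circ(\xi+\xi')
&=\kappa+\sum_\pi\mu_\pi\bigl(1-\chi_\pi(\xi)\bigr)\bigl(1-\chi_\pi(\xi')\bigr),\\
2\operatorname{Re}\lambda_i^\circ(\xi)-\kappa
&=\kappa+\sum_\pi\mu_\pi|1-\chi_\pi(\xi)|^2 .
\end{align*}
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:strict}
|\lambda_i^\circ(\xi+\xi')|
\leq|\lambda_i^\circ(\xi)|+|\lambda_i^\circ(\xi')|
+\sqrt{\bigl(2|\lambda_i^\circ(\xi)|-\kappa\bigr)\bigl(2|\lambda_i^\circ(\xi')|-\kappa\bigr)},
\end{equation}
where both factors under the root are nonnegative.

Each entry of $Q$ and $h$ is a function of $u$ alone or of $v$ alone. Compute its $L$ values by an FFT and round them to dyadic numbers, keeping the values at opposite frequencies exactly conjugate. Let $\Delta_i$ be the leading minors of the rounded matrix $I_s-Q$. Let $\Theta$ be the determinant of this matrix with its first column replaced by the rounded $h$. The Leibniz formula presents these functions as separated functions with at most $s!$ terms. The symmetry in \eqref{eq:triangle} follows from conjugation.

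The exact entries have modulus at most $N$, and $|\Delta_i^\circ|\geq N^{-s}$. As $N\leq2^B$, an accuracy of $\OO(B)$ bits ensures, by Cramer's rule, the first bound in \eqref{eq:minor-bounds}, as well as
\begin{equation*}
|\lambda_i-\lambda_i^\circ|\leq\delta:=\frac1{6N}\leq\frac\kappa6 .
\end{equation*}
Hence $1/(2N)\leq|\lambda_i|\leq2$, which gives the second bound in \eqref{eq:minor-bounds}. The computation takes time $\tO(L)$.

Finally, put $\alpha=|\lambda_i(\xi)|$ and $\alpha'=|\lambda_i(\xi')|$. The factors under the root in \eqref{eq:strict} are at most $2\alpha-4\delta$ and $2\alpha'-4\delta$. In particular $\alpha,\alpha'\geq2\delta$. Since $\alpha+\alpha'\geq2\sqrt{\alpha\alpha'}$, the product of the two factors is at most $(2\sqrt{\alpha\alpha'}-4\delta)^2$. Thus
\begin{equation*}
|\lambda_i(\xi+\xi')|\leq3\delta+\alpha+\alpha'+2\sqrt{\alpha\alpha'}-4\delta\leq\bigl(\sqrt\alpha+\sqrt{\alpha'}\bigr)^2,
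\end{equation*}
which completes the proof of \eqref{eq:triangle}.
\end{proof}

\section{Construction of the blocks}\label{app:blocks}

We begin with Proposition~\ref{prop:covering}.

\begin{proof}
Let $m=\lceil2/\tau\rceil$ and $\Lambda=7^{2s(m+1)}$. The \emph{parent} of $\bj=(j_1,\ldots,j_i)$ is $(j_1,\ldots,j_{i-1},j_i-1)$ if $j_i>-s$, and it is $(j_1,\ldots,j_{i-1})$ otherwise. To the empty index we assign the stratum $G^2$ and the family consisting of the single box $G\times G$. Every stratum is contained in the stratum of its parent. We construct $\F_\bj$ from the family of the parent in time $\tO(K^2L)$. This suffices, because there are $\tO(1)$ indices.

Write $\|\cdot\|$ for the gauge \eqref{eq:gauge}. For an integer $R$, the condition $\|\xi\|\leq R$ amounts to at most $s$ comparisons of rational numbers, so it is decided exactly in time $\tO(1)$. By telescoping,
\begin{equation}\label{eq:telescoping}
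2^{j_\ell}|\Delta_\ell(\xi)|\leq\|\xi\|^{2\ell},
\qquad 1\leq\ell\leq i.
\end{equation}

\emph{Step 1: representatives in a parent box.}
Let $X\times Y$ be a box of the parent family. On this box,
\begin{equation}\label{eq:parent-bound}
2^{j_\ell}|\Delta_\ell|\leq2\Lambda,
\qquad 1\leq\ell\leq i.
\end{equation}
This follows from \eqref{eq:box-bound} for the parent, except when $\ell=i$ and $j_i=-s$, in which case it follows from \eqref{eq:minor-bounds}.

Fix $\ell$ and write $f(u,v):=2^{j_\ell}\Delta_\ell(u,v)=\sum_{\nu\leq r}a_\nu(u)b_\nu(v)$ with $r\leq s!$. We select a barycentric spanner, in the sense of \citet{AwerbuchKleinberg2008}, of the rows $a(u)=(a_1(u),\ldots,a_r(u))$, $u\in X$. Apply Gaussian elimination to these rows, always pivoting on an entry of largest modulus. All multipliers have modulus at most one, and all rows are eliminated after $r'\leq r$ steps. Let $u_1,\ldots,u_{r'}$ index the pivot rows. By induction, the $k$th reduced pivot row is a combination of $a(u_1),\ldots,a(u_k)$ whose coefficients have absolute sum at most $2^{k-1}$. Consequently,
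\begin{equation*}
f(u,\cdot)=\sum_{k\leq r'}\beta_k(u)f(u_k,\cdot),
\qquad
\sum_{k\leq r'}|\beta_k(u)|\leq2^r,
\qquad u\in X.
\end{equation*}
Divide the complex plane into squares of side $2^{-r-3}$, and classify $v\in Y$ by the squares that contain $f(u_1,v),\ldots,f(u_{r'},v)$. By \eqref{eq:parent-bound}, there are $\OO(1)$ classes. Take the common refinement over $\ell\leq i$, and choose one representative in each class. If $v'$ represents $v$, then
\begin{equation}\label{eq:representative}
2^{j_\ell}|\Delta_\ell(u,v)-\Delta_\ell(u,v')|\leq\tfrac14,
\qquad u\in X,\quad 1\leq\ell\leq i.
\end{equation}
This step takes time $\tO(|X|+|Y|)$.

\emph{Step 2: witnesses.}
In every parent box, test the condition $\|(u,v')\|\leq3$ for every $u\in X$ and every representative $v'$. Let $X^*$ be the set of all $u$ for which some test succeeds, and record one successful value $v(u)$ for each of them. Steps 1 and 2 together take time $\tO(K^2L)$.

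Let $(u,v)\in\Sigma_\bj$. This point lies in a parent box; let $v'$ be the representative of $v$ there. By \eqref{eq:representative}, at both $(u,v)$ and $(u,v')$ the number $2^{j_\ell}|\Delta_\ell|$ is at most $9/4$ for $\ell\leq i$ and at least $1/4$ for $0\leq\ell<i$. Taking consecutive quotients shows that both points have gauge at most $3$. Thus
\begin{equation}\label{eq:witness}
(u,v)\in\Sigma_\bj
\quad\Longrightarrow\quad
u\in X^*\ \text{ and }\ \|(u,v)\|\leq3.
\end{equation}
If $X^*$ is empty, so is $\Sigma_\bj$, and we return the empty family. Otherwise some $\xi$ has $\|\xi\|\leq3$, and $\|0\|\leq\|\xi\|+\|-\xi\|\leq6$.

\emph{Step 3: choice of a radius.}
For $R\geq6$, the sets
\begin{equation*}
\Gamma_1(R):=\{w\in G:\|(w,0)\|\leq R\},
\qquad
\Gamma_2(R):=\{w\in G:\|(0,w)\|\leq R\}
\end{equation*}
are symmetric and contain zero, and $\Gamma_e(R)+\Gamma_e(R')\subset\Gamma_e(R+R')$ for $e=1,2$. Compute them for $R=6\cdot7^k$, $0\leq k\leq m$, in time $\tO(L)$. Both cardinalities are nondecreasing in $k$, and their product lies in $[1,L^2]$. Choose $k<m$ for which the product grows by the smallest factor from $k$ to $k+1$. This factor is at most $L^{2/m}\leq K$. For $R=6\cdot7^k$ we obtain
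\begin{equation}\label{eq:growth}
|\Gamma_e(7R)|\leq K|\Gamma_e(R)|,
\qquad e=1,2.
\end{equation}

Set $P_e:=\Gamma_e(3R)$. Consider a maximal collection of disjoint sets $w+\Gamma_e(R)$ with $w\in2P_e$. These sets lie in $\Gamma_e(7R)$, so there are at most $K$ of them. By maximality, the corresponding sets $w+\Gamma_e(2R)\subset w+P_e$ cover $2P_e$. Hence $P_1$ and $P_2$ are $K$-approximate groups.

\emph{Step 4: the boxes.}
While $X^*$ has an unassigned point, choose such a point $u_c$, and assign to $X_c$ all unassigned points of $X^*\cap(u_c+\Gamma_1(2R))$. Put $v_c:=v(u_c)$ and $Y_c:=v_c+P_2$. Let $n$ be the number of boxes obtained. They are disjoint, because the sets $X_c$ are disjoint.

If $(u,v)\in\Sigma_\bj$, then $u\in X_c$ for some $c$ by \eqref{eq:witness}, and
\begin{equation*}
\|(0,v-v_c)\|\leq\|(u,v)\|+\|(u_c,v_c)\|+\|(u-u_c,0)\|\leq6+2R\leq3R.
\end{equation*}
So the boxes cover $\Sigma_\bj$. Every point of a box has gauge at most $3+2R+3R\leq7^{m+1}$, and \eqref{eq:telescoping} gives \eqref{eq:box-bound}.

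It remains to count the boxes. For $c\neq c'$ we have $u_c-u_{c'}\notin\Gamma_1(2R)$. The sets $u_c+\Gamma_1(R)$ are therefore disjoint, and $n|\Gamma_1(R)|\leq L$. If $v_c+\Gamma_2(R)$ meets $v_{c'}+\Gamma_2(R)$, then
\begin{equation*}
\|(u_c-u_{c'},0)\|\leq\|(u_c,v_c)\|+\|(u_{c'},v_{c'})\|+\|(0,v_c-v_{c'})\|\leq3R,
\end{equation*}
so $u_{c'}+\Gamma_1(R)\subset u_c+\Gamma_1(4R)$. For a given $c$, this holds for at most $K$ indices $c'$, by disjointness and \eqref{eq:growth}. Each point of $G$ thus lies in at most $K$ of the sets $v_c+\Gamma_2(R)$, and $n|\Gamma_2(R)|\leq KL$. A further use of \eqref{eq:growth} gives $n|P_e|\leq K^2L$ for $e=1,2$. The family is admissible, and Step 4 takes time $\tO(K^2L)$.
\end{proof}

We turn to Theorem~\ref{thm:blocks}.

\begin{proof}
Choose an integer $\beta=\OO(B)$ such that $\eta:=2^{-\beta}$ satisfies
\begin{equation}\label{eq:eta}
(2s+|\J|^s)(N+1)\eta\leq\varepsilon/2 .
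\end{equation}
Set $t:=4\Lambda^2$ and $d:=t^2\beta$. Define
\begin{equation*}
\chi(x):=\sum_{k=2t\beta}^{d}\binom dk\Bigl(\frac xt\Bigr)^k\Bigl(1-\frac xt\Bigr)^{d-k}
\quad(0\leq x\leq t),
\qquad
\chi(x):=1\quad(x>t).
\end{equation*}
On $[0,t]$, this is the probability that the success frequency in $d$ Bernoulli trials with parameter $x/t$ is at least $2/t$. Hence $0\leq\chi\leq1$. By Hoeffding's inequality, a deviation of $1/t$ in a given direction has probability at most $e^{-2d/t^2}\leq\eta$. Thus $\chi(x)\leq\eta$ for $x\leq1$, and $\chi(x)\geq1-\eta$ for $x\geq4$. Put
\begin{equation*}
\phi_j(z):=\chi(4^{j+1}|z|^2)-\chi(4^j|z|^2).
\end{equation*}
Then $|\phi_j|\leq1$, and $|\phi_j(z)|\leq\eta$ whenever $2^j|z|\notin[1/2,2]$. By telescoping and \eqref{eq:minor-bounds},
\begin{equation*}
1-2\eta\leq\sum_{j\in\J}\phi_j(\Delta_\ell)\leq1
\qquad\text{on }G^2 .
\end{equation*}

For $\bj\in\J^s$, let $\Omega_\bj$ be the union of the boxes of $\F_\bj$, and define
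\begin{equation*}
F_\bj:=\frac{\Theta}{\Delta_s}\prod_{\ell=1}^{s}\phi_{j_\ell}(\Delta_\ell),
\qquad
F:=\sum_{\bj\in\J^s}\one_{\Omega_\bj}F_\bj .
\end{equation*}
Since $|\Theta/\Delta_s|\leq N+1$, the full sum $\sum_\bj F_\bj$ differs from $\Theta/\Delta_s$ by at most $2s(N+1)\eta$. A point outside $\Omega_\bj$ is outside $\Sigma_\bj$, so one of the factors $\phi_{j_\ell}(\Delta_\ell)$ has modulus at most $\eta$ there, and $|F_\bj|\leq(N+1)\eta$. Now \eqref{eq:eta} and \eqref{eq:minor-bounds} give $|F-\Phi_\V|\leq\varepsilon$.

On $\Omega_\bj$, every argument of $\chi$ is at most $t$, by \eqref{eq:box-bound}. On $[0,t]$, the function $\chi$ is a polynomial of degree at most $d$ without constant term. Therefore $\phi_{j_s}(\Delta_s)/\Delta_s$ equals $\overline{\Delta_s}$ times a polynomial in $\Delta_s\overline{\Delta_s}$. It follows that $F_\bj$ agrees on $\Omega_\bj$ with a polynomial of degree at most $2sd$ in the $2s+1$ functions $\Theta,\Delta_\ell,\overline{\Delta_\ell}$. Each of these is a sum of at most $s!$ products $a(u)b(v)$. Expanding in these products gives at most
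\begin{equation*}
(2sd+1)^{(2s+1)s!}=\tO(1)
\end{equation*}
monomials, each of which is again of the form $a(u)b(v)$. Since $d=\OO(B)$, their tables have $\tO(1)$ bits per entry, with a power of $2t$ as common denominator, and they are computed exactly in time $\tO(L)$. Multiplying them by $\one_{\Omega_\bj}=\sum_c\one_{X_c}\one_{Y_c}$ gives the required block functions.
\end{proof}

\section{Reduction to matrix products}\label{app:convolutions}

The following standard fact will be used \citep[Sections~2.2--2.3]{vanderHoevenLecerf2009}. Given $t$ distinct nonzero elements $w_1,\ldots,w_t$ of a field, multiplication of a vector by the transposed Vandermonde matrix $(w_j^k)_{0\leq k<t,\,1\leq j\leq t}$, or by its inverse, takes $t(\log 2t)^{\OO(1)}$ field operations. With this fact we prove Proposition~\ref{prop:convolutions}.

\begin{proof}
By separating real and imaginary parts, we may assume that all values are integers. Only a bounded number of sumsets will be needed, and each is computed by an FFT in time $\tO(L)$.

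We use the following greedy covering. Let $0\in S=-S\subset G$ and $A\subset G$. Repeatedly choose an unmarked point $z\in A$ and mark $z+2S$. The sets $z+S$ so obtained are disjoint, and the sets $z+2S$ cover $A$. Apart from one pass through $A$, each choice costs $\tO(|2S|)$.

\emph{Step 1: grouping the boxes.}
Apply the covering with $S:=P_1+P_2$ and $A=G$. It gives points $z_1,\ldots,z_{n'}$ with
\begin{equation}\label{eq:groups}
n'|S|\leq L .
\end{equation}
Since $|2S|\leq K^2|S|$, the cost is $\tO(K^2L)$. For each $c$, take an index $g=g(c)$ with $u_c+v_c\in z_g+2S$. By scanning $2P_1$, find a decomposition
\begin{equation*}
u_c+v_c=z_g+p_c+p_c',
\qquad p_c\in2P_1,\quad p_c'\in2P_2 .
\end{equation*}
The scans cost $\tO(n|2P_1|)=\tO(K^3L)$ in total. Translate $a_c$ by $p_c-u_c$ and $b_c$ by $p_c'-v_c$. The new functions $a_c'$ and $b_c'$ are supported in $3P_1$ and $3P_2$, and $a_c*b_c$ is the translate of $a_c'*b_c'$ by $z_{g(c)}$. Let $n_g$ be the number of indices $c$ with $g(c)=g$, and discard the groups with $n_g=0$.

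\emph{Step 2: the common part of $P_1$ and $P_2$.}
Set $D:=2P_1\cap2P_2$. Two points of a set $(w+P_1)\cap(w'+P_2)$ differ by an element of $D$, so such a set has at most $|D|$ points. In particular, an element of $S$ has at most $|D|$ representations as a sum from $P_1\times P_2$. Also, $4D\subset8P_1\cap8P_2$ is covered by at most $K^{14}$ sets of that form. Hence
\begin{equation}\label{eq:D}
|P_1||P_2|\leq|S||D|,
\qquad
|4D|\leq K^{14}|D| .
\end{equation}
For $e=1,2$, the greedy covering of $3P_e$ by translates of $2D$ gives a set $U_e\subset3P_e$ with
\begin{equation}\label{eq:U}
3P_e\subset U_e+2D,
\qquad
|U_e||D|\leq|5P_e|\leq K^4|P_e| .
\end{equation}
Let $D'\subset\{0,\ldots,L-1\}$ be the set of integer representatives of $2D$, and let $T:=D'+D'\subset\Z$. Then $D'\subset T\subset[0,2L)$ and $|T|\leq2|4D|$.

Identify functions on $G$ with elements of $\Z[x]/\langle x^L-1\rangle$. Assigning each point of $3P_e$ to one translate in \eqref{eq:U}, we can write
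\begin{equation*}
a_c'=\sum_{u\in U_1}x^ua_{c,u}(x),
\qquad
b_c'=\sum_{v\in U_2}x^vb_{c,v}(x),
\end{equation*}
where $a_{c,u},b_{c,v}\in\Z[x]$ have exponents in $D'$. Therefore
\begin{equation}\label{eq:assembly}
\sum_ca_c*b_c=\sum_g\sum_{u\in U_1}\sum_{v\in U_2}x^{z_g+u+v}M_g(u,v),
\qquad
M_g(u,v):=\sum_{c:\,g(c)=g}a_{c,u}b_{c,v}.
\end{equation}
The matrix $M_g$ is the product of a $|U_1|\times n_g$ matrix and an $n_g\times|U_2|$ matrix over $\Z[x]$. The entries of all three matrices have exponents in $T$. The total number of their coefficients is at most
\begin{equation*}
W:=|T|\sum_g\bigl(|U_1|n_g+n_g|U_2|+|U_1||U_2|\bigr).
\end{equation*}
By \eqref{eq:admissible} and \eqref{eq:groups}--\eqref{eq:U},
\begin{equation*}
n|T||U_e|\leq2K^{18}n|P_e|\leq2K^{20}L,
\qquad
n'|T||U_1||U_2|\leq2K^{22}n'\frac{|P_1||P_2|}{|D|}\leq2K^{22}L .
\end{equation*}
Thus $W\leq6K^{22}L$. Forming the factors, and evaluating \eqref{eq:assembly} once the $M_g$ are known, take time $\tO(L+W)$.

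\emph{Step 3: evaluation and interpolation.}
The coefficients of $M_g$ have $\tO(1)$ bits. By the Chinese remainder theorem, it suffices to compute them modulo the first $\tO(1)$ primes $p>2L$. By Chebyshev's estimate, these primes have size $\tO(L)$. They are found by sieving, and a primitive root $\vartheta$ for each is found by exhaustive search, in time $\tO(L)$.

The residues $\vartheta^t$, $t\in T$, are distinct. For polynomials with exponents in $T$, evaluation at $1,\vartheta,\ldots,\vartheta^{|T|-1}$ is therefore an invertible transposed Vandermonde map. All evaluations and interpolations take time $\tO(W)$. Between them we must compute, for each $g$ and each of the $|T|$ points, one product of matrices over $\Z/p\Z$.

Let the three dimensions of such a product be $d_1\leq d_2\leq d_3$. Cut the matrices into square blocks of order $d_1$, and split the entries into bits. The cost is
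\begin{equation*}
\tO\Bigl(\frac{d_2d_3}{d_1^2}\,d_1^{\,\omega+\tau}\Bigr)
=\tO\bigl(d_2d_3\,W^{(\omega+\tau-2)/2}\bigr),
\end{equation*}
because $d_1^2\leq W$. The sum of $d_2d_3$ over all the products is at most $W$. The total cost is thus $\tO(W^{(\omega+\tau)/2})$, and the proposition follows from $W\leq6K^{22}L$.
\end{proof}

\section{Lower-bound constructions}\label{app:lower}

The first construction proves Theorem~\ref{thm:lower}.

\begin{proof}
Let $f=f(x)$ and $g=g(y)$ be the generating functions of the up and down sojourns. They may be defective, the missing mass being an infinite sojourn. The decomposition behind \eqref{eq:gf} gives
\begin{equation*}
\Phi_E=\frac1{1-fg}\Bigl(\frac{1-f}{1-x}+f\,\frac{1-g}{1-y}\Bigr),
\end{equation*}
and hence
\begin{equation*}
(1-x)(1-y)\Phi_E=1-y\,\frac{1-f}{1-fg}-x\,\frac{f(1-g)}{1-fg}.
\end{equation*}
Take $f(x)=f_0(x^2)$ and $g(y)=g_0(y^2)$, and put
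\begin{equation}\label{eq:Psi}
\Psi(x,y):=\frac{1-f_0(x)}{1-f_0(x)g_0(y)}=\sum_{m\geq0}\bigl(f_0^m-f_0^{m+1}\bigr)g_0^m .
\end{equation}
By parity,
\begin{equation*}
[x^ky^\ell]\Psi=-[x^{2k}y^{2\ell+1}]\,(1-x)(1-y)\Phi_E .
\end{equation*}
So every coefficient of $\Psi$ of total degree $M$ is a signed sum of at most four values of $p_{2M-1}$, $p_{2M}$ and $p_{2M+1}$.

Let $A$ and $A'$ be the given matrices, indexed by $\{1,\ldots,n\}$. Set
\begin{equation*}
r:=2n+1,
\qquad
\theta:=2^{-11\lceil\log_2n\rceil},
\qquad
\sigma:=1-n^2\theta,
\end{equation*}
and define
\begin{equation*}
a(x):=\sum_{i,\ell}A_{i\ell}\,x^{r(i+\ell)+\ell},
\qquad
b(y):=\sum_{\ell,j}A'_{\ell j}\,y^{r(j+\ell)-\ell},
\end{equation*}
\begin{equation*}
f_0:=\sigma x^{n+1}+\theta a,
\qquad
g_0:=\sigma y^n+\theta b .
\end{equation*}
Both $f_0$ and $g_0$ have nonnegative coefficients with sum at most one. Write $\Psi_{A,A'}$ for the series \eqref{eq:Psi} and, keeping $\sigma$ fixed, form
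\begin{equation*}
\Psi^\times:=\Psi_{A,A'}-\Psi_{A,0}-\Psi_{0,A'}+\Psi_{0,0}.
\end{equation*}
When the products in \eqref{eq:Psi} are expanded, $\Psi^\times$ retains exactly the terms that contain at least one factor $\theta a$ and at least one factor $\theta b$.

We examine total degree $M=r\nu$ for $\nu\in\{4n,4n+1,4n+2\}$. Every monomial of $f_0g_0$ has degree at least $r$, so only $m\leq\nu$ contributes. There are thus $\OO(n)$ products, each with $\OO(n)$ factors. In one product, the terms with at least three factors from $\{\theta a,\theta b\}$ have total coefficient mass $\OO(n^3(n^2\theta)^3)$, by a union bound. The terms with exactly one factor of each kind have mass $\OO(n^2(n^2\theta)^2)$. Replacing $\sigma$ by one in these terms changes them by a relative amount $\OO(n^3\theta)$. Hence, up to an error $\OO(n^{10}\theta^3)=\OO(\theta^2/n)$, each coefficient of $\Psi^\times$ of degree $M$ equals the corresponding coefficient of
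\begin{equation}\label{eq:bilinear}
\theta^2a(x)b(y)\sum_{m\geq0}\Bigl((m+1)^2-(m+1)(m+2)x^{n+1}\Bigr)\bigl(x^{n+1}y^n\bigr)^m .
\end{equation}

Consider a monomial of \eqref{eq:bilinear} that carries $A_{i\ell}A'_{\ell'j}$. Modulo $r$, its total degree is $\ell-\ell'$ if it comes from the first term in the bracket, and $\ell-\ell'+n+1$ if it comes from the second. The latter number lies between $2$ and $2n$. Total degree $r\nu$ therefore forces the first term, with
\begin{equation*}
\ell=\ell',
\qquad
m=\nu-i-j-2\ell .
\end{equation*}
This value of $m$ is nonnegative for all $i,j,\ell$. The exponent of $x$ is
\begin{equation*}
r(i+\ell)+\ell+(n+1)m=(n+1)\nu+ni-(n+1)j=:k_\nu(i,j).
\end{equation*}
It does not depend on $\ell$. It determines $(i,j)$, because $n$ and $n+1$ are coprime and $1\leq j\leq n$. With $k=k_\nu(i,j)$, we conclude that
\begin{equation*}
\theta^{-2}[x^ky^{r\nu-k}]\Psi^\times
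=\sum_{\ell=1}^{n}(\nu+1-i-j-2\ell)^2A_{i\ell}A'_{\ell j}+\OO(1/n).
\end{equation*}
The second difference of the right-hand side over the three values of $\nu$ is $2(AA')_{ij}+\OO(1/n)$.

We have used four kernels, three values of $\nu$, and three horizons for each $\nu$, that is, $36$ instances. Each horizon satisfies $16n^2\leq N=\OO(n^2)$. Hence $B=12\lceil\log_2N\rceil\geq23\lceil\log_2n\rceil$, so the kernel entries are multiples of $2^{-B}$ and $2^{-B}\leq\theta^2/n$. The errors allowed in \eqref{eq:problem} add only $\OO(1/n)$ to the last display. For large $n$, rounding recovers every entry of $AA'$. Writing the instances and combining the answers take time $n^2(\log n)^{\OO(1)}$.
\end{proof}

The second construction proves Proposition~\ref{prop:ov}.

\begin{proof}
Let $n\geq2$. Denote the $\ell$th coordinates of the vectors in the two lists by $a_\ell(u)$ and $b_\ell(v)$, where $1\leq u,v\leq n$ and $1\leq\ell\leq d$. Put $r=2n+1$. For a function $\varphi:\{1,\ldots,n\}\to[-1,1]$, the formula
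\begin{equation*}
f_\varphi(k):=\frac1r\Bigl(1+\frac2r\sum_{u=1}^{n}\varphi(u)\cos\frac{2\pi uk}r\Bigr),
\qquad 1\leq k\leq r,
\end{equation*}
defines a probability law. Its characteristic function at $\pm2\pi u/r$ equals $\varphi(u)/r$ for $1\leq u\leq n$.

Consider a chain with $d$ independent consecutive stages. Each stage consists of an up sojourn followed by a down sojourn. At stage $\ell$, the pair of sojourn laws is $(f_1,f_1)$ or $(f_{a_\ell},f_{-b_\ell})$, each with probability $1/2$, where $f_1$ corresponds to the constant function one. This requires $4d$ states. Let $X$ and $Y$ be the total up and down times of the $d$ stages. For $1\leq|u|,|v|\leq n$,
\begin{equation*}
\mathbb E\,e^{2\pi\mathrm i(uX+vY)/r}=(2r^2)^{-d}\prod_{\ell=1}^{d}\bigl(1-a_\ell(|u|)b_\ell(|v|)\bigr).
\end{equation*}
Let $\mathcal N$ be the number of orthogonal pairs. Summing the characteristic function over $|u|,|v|\leq n$ gives
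\begin{equation}\label{eq:ov}
r^2\,\PP(r\mid X,\ r\mid Y)=4(2r^2)^{-d}\mathcal N+S_0,
\end{equation}
where $S_0$ is the sum of the $2r-1$ terms with $uv=0$. Each of these terms is an explicit product of $d$ rational numbers, so $S_0$ is computed directly. Since $1\leq X,Y\leq dr$, the probability in \eqref{eq:ov} is a sum of $d^2$ values $\PP(X=k,Y=k')$.

Complete the chain in two ways, using at most two further states. In the first model it stays down forever after the last stage. In the second it spends one more period up and then stays down forever. The corresponding occupation times satisfy $O_N''=O_N'+\one\{X+Y<N\}$, and $O_N'=X$ when $X+Y<N$. Therefore
\begin{equation*}
\PP(O_N''>k)-\PP(O_N'>k)=\PP(X=k,\ X+Y<N).
\end{equation*}
The difference between the horizons $N=k+k'+1$ and $N=k+k'$ is $\PP(X=k,Y=k')$. The two possible initial states are treated separately and averaged.

Thus $\mathcal N$ is determined by $\OO(d^2)$ tail probabilities with $s\leq4d+2$ and $N\leq2dr+1$. By \eqref{eq:ov} and \eqref{eq:coupling}, it is enough to approximate the kernels from below, and to compute the tails, with $B=\OO(d\log n)$ bits. The kernels are obtained by FFTs in time $n(d\log n)^{\OO(1)}$. The assumed algorithm then gives $\mathcal N$ in time $n^{2-\delta}(d\log n)^{\OO(1)}$.
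\end{proof}

\end{document}
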